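\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\scal}[2]{{\langle #1,#2\rangle}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}

\begin{document}

\title{Exact logarithmic redundancy of nondegenerate coordination
games with a pre-play message and of source coding with feedforward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine the second term in the finite-horizon
value of a coordination game whose limit value solves a linear
problem with an entropic constraint. A forecaster knows $n$ i.i.d.\
states, sends $nR$ nats to an agent, and then signals through costly
actions. We assume that the alphabets are finite, that the constraint
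is active with multiplier $\lambda$, and that the static solution is
nondegenerate. For $R>0$, the optimal total cost exceeds $n$ times
the static value by $(\kappa+o(1))\lambda\ln n$ if the agent observes
past states, and by $(\frac12+o(1))\lambda\ln n$ otherwise. The
constant $\kappa\in[0,\frac12]$ has a closed form, and in an explicit
regime the first excess is bounded. A special case is the redundancy
of fixed-rate lossy source coding with feedforward. For every
nonuniform source and every small enough positive Hamming distortion,
the classical term of order $(\ln n)/n$ disappears and the redundancy
is $O(1/n)$. For $R=0$, which is the game of Gossner, Hern\'andez,
and Neyman, we prove lower bounds only. They are logarithmic outside
one critical case.
\end{abstract}

\keywords{entropic constraints \and repeated games \and source coding
with feedforward \and redundancy}
\subclass{94A34 \and 91A20 \and 90C25}

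\section{Introduction}

In this paper, we ask how well a linear problem with an entropic
constraint approximates the finite-horizon problems that it stands
for. Such problems give the limit value of \emph{repeated games}
between a forecaster and an agent \cite{GHN}, of \emph{coordination
through actions} \cite{CZ,LLB}, and of \emph{lossy source coding}
\cite{CT}. Brice\~no-Arias and Le~Treust \cite{BL} compute this value
and its Lagrange multiplier $\lambda$ by a Bregman method that
extends the Blahut--Arimoto algorithm. As they recall, the limit is
the same whether the agent observes past states \cite{GHN} or not
\cite{CZ}. It therefore does not say what this observation is worth.

The second-order term is classical for block source codes. After the
work of Pilc \cite{Pilc}, Zhang, Yang, and Wei \cite{ZYW} proved,
under regularity conditions, that the best code of length $n$ exceeds
the distortion-rate function by $(\frac12+o(1))\lambda(\ln n)/n$. A
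decoder that observes past source symbols is said to have
\emph{feedforward}. For memoryless sources, feedforward does not
change the distortion-rate function \cite{WM,VP}, although it allows
simple codes \cite{MW,Pradhan,Shayevitz}. To our knowledge, the exact
redundancy with feedforward has not been determined for general
sources. Finite-length bounds for coordination through a message
alone, with a different criterion, appear in \cite{MCL}. For channel
coding, feedback is known to improve the second-order term in some
cases \cite{WSA}.

In this work, we treat the game and the coding problem together, by
allowing a message of rate $R$ before play. For $R>0$ and every
instance satisfying the nondegeneracy conditions of
Sec.~\ref{s:prelim}, Theorem~\ref{t:main} shows that observing past
states replaces the constant $\frac12$ by
\begin{equation}\label{e:kappa}
\kappa=\frac12\min_{0\le\alpha\le1}
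\big((1-\alpha\varphi)^2+\alpha^2\nu^2\big),
\end{equation}
where $\varphi$ and $\nu$ are obtained from the static solution by
least squares. If $\nu=0$ and $\varphi>1$, the total loss is bounded
in $n$. The lower bounds also hold for $R=0$, where we do not claim
that they are sharp.

The lower bound compares the variance that the agent cannot control
with the variance imposed by the source. For the upper bound, the
agent steers an information balance to zero at the last stage, in a
way that leaves the states almost exactly i.i.d. The idea of steering
without changing the output law comes from linear feedback coding
\cite{SK,Pradhan} and from Kyle's insider \cite{Kyle}. The critical
case $(\varphi,\nu)=(1,0)$ is analogous to the matching of variances
in conversions of distributions \cite{KH}. We also use the second
moment method on trees, as in \cite{Lyons}. Our strategies come from
random coding, and we make no claim on their complexity.

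Sec.~\ref{s:motiv} defines the game, and Sec.~\ref{s:prelim} states
the main result. We prove the lower bounds in Sec.~\ref{s:lower} and
the upper bounds in Sec.~\ref{s:upper}. Sec.~\ref{s:ex} evaluates
$\kappa$ in two examples.

\section{Motivation}\label{s:motiv}

We write $\Delta(I)$ for the set of probability laws on a finite set
$I$. Entropies are in nats.

\begin{problem}\label{p:main}
Let $A$, $B$, and $S$ be nonempty finite sets, let $p\in\Delta(S)$
have full support, let $(c_{ab}^s)$ be real costs, and let $R\ge0$
satisfy $R+\ln|A|>0$. Find
\[
\overline c=\min\Big\{\sum_{a,b,s}p_sq_{ab}^sc_{ab}^s\ \Big|\
q\in\Delta(A\times B)^S,\ g(q)\le R\Big\},
\]
where
\[
g(q)=\sum_{a,b,s}p_sq_{ab}^s
\ln\frac{q_{ab}^s}{\sum_{a',s'}p_{s'}q_{a'b}^{s'}}
=I(b;s)-H(a|b,s).
\]
\end{problem}

In the associated $n$-stage game, the states $s^n=(s_1,\dots,s_n)$
are i.i.d.\ with law $p$. The forecaster sees $s^n$, and chooses a
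message $m\in\{1,\dots,M\}$, where $M=\lfloor e^{nR}\rfloor$, and
actions $a^n\in A^n$. The agent's action $b_t$ is a function of
\[
(m,a^{t-1},s^{t-1})\ \text{ in structure }\Sigma,\qquad
(m,a^{t-1})\ \text{ in structure }\Pi .
\]
Let $V_n^\Sigma\le V_n^\Pi$ be the minima of
$\E\sum_{t=1}^nc_{a_tb_t}^{s_t}$ over these strategies.

For $R=0$, Problem~\ref{p:main} is the problem of \cite{BL}, and
$\Sigma$ and $\Pi$ are the structures of \cite{GHN} and \cite{CZ}.
For $|A|=1$, $\overline c$ is the distortion-rate function, and
$V_n^\Sigma/n$ and $V_n^\Pi/n$ are the least distortions of codes of
length $n$ and rate $R$ with and without feedforward.

\section{Preliminaries and main result}\label{s:prelim}

Given $\lambda>0$ and $\pi\in\Delta(B)$ with support $B_0$, set
\begin{gather*}
Z_s=\sum_{a,b}\pi_be^{-c_{ab}^s/\lambda},\qquad
\iota(a,b,s)=-c_{ab}^s/\lambda-\ln Z_s,\\
q_b(a,s)=p_se^{\iota(a,b,s)},\qquad q(a,b,s)=\pi_b\,q_b(a,s).
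\end{gather*}
Then $q$ is a law on $\Omega=A\times B\times S$ with state marginal
$p$. We assume throughout that the problem is \emph{nondegenerate},
which means that some pair $(\lambda,\pi)$ satisfies the following.
\begin{description}
\item[$(H_1)$] $\E_q\,\iota=R$.
\item[$(H_2)$] The mass of $q_b$ is $1$ for $b\in B_0$, and is less
than $1$ for $b\notin B_0$.
\item[$(H_3)$] The state marginals of $(q_b)_{b\in B_0}$ are linearly
independent.
\end{description}
The first two are the optimality conditions for an active constraint,
with strict complementarity. The third is the independence of the
active dual constraints.

For functions on $\Omega$, set $\scal F{F'}=\E_q[FF']$ and
$\|F\|^2=\scal FF$. We call $F$ \emph{centered} if $\E_qF=0$. Let
$\cS$ and $\cB$ be the spaces of centered functions of $s$ and of
$b$, and set
\[
\cN=\cS\cap\cB^\perp,\qquad X=R-\iota .
\]

\begin{proposition}\label{p:alg}
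The following hold.
\begin{enumerate}
\item\label{p:algi}
$\overline c=-\lambda\big(R+\sum_sp_s\ln Z_s\big)$.
\item\label{p:algii} For every centered $F$, there exists $F'\in\cS$
such that $F-F'\perp\cB$.
\item\label{p:algiii} For every centered $F\perp\cN$, there exists
$F'\in\cB$ such that $F+F'\perp\cS$.
\item\label{p:algiv} On $A\times B_0\times S$, $X$ is neither a
function of $s$ alone nor of $(a,b)$ alone.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:algi}: Let $q'$ be feasible, with marginal $\pi'$ on $B$. By
$(H_2)$, the divergence of its joint law from $\pi'_bq_b(a,s)$ is
nonnegative. This divergence is
$g(q')+\E_{q'}c/\lambda+\sum_sp_s\ln Z_s$. It vanishes at $q$, where
$g=R$.

\ref{p:algii}: By $(H_3)$, the map $F'\mapsto\E_q[F'|b]$ from $\cS$
to $\cB$ is onto.

\ref{p:algiii}: This map has kernel $\cN$. Hence its adjoint
$F'\mapsto\E_q[F'|s]$ has range $\cS\cap\cN^\perp$, which contains
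$\E_q[F|s]$.

\ref{p:algiv}: In the first case $R=-\ln|A|$, and in the second
$R=-H(a|b)$. Since $q$ is positive on $A\times B_0\times S$, either
forces $R=0$ and $|A|=1$.\qed
\end{proof}

The set of $f\in\cS$ such that $X-f\perp\cB$ is thus a translate of
$\cN$. Let $f$ be its point closest to $X$, and write $f=f_0+f_1$
with $f_0\in\cN$ and $f_1\perp\cN$. Define
\begin{equation}\label{e:par}
Y=X-f,\quad \sigma=\|Y\|,\quad \varphi=\frac{\|f_1\|}\sigma,\quad
\nu=\frac{\|f_0\|}\sigma,\quad \Gamma=\varphi^2+\nu^2 .
\end{equation}
Then $Y\perp\cB+\cN$ and $\sigma>0$. Formula \eqref{e:kappa} reads
\begin{equation}\label{e:cases}
2\kappa=\begin{cases}(1-\varphi)^2+\nu^2,&\text{if }\Gamma\le\varphi;\\
\nu^2/\Gamma,&\text{if }\Gamma>\varphi.\end{cases}
\end{equation}

\begin{theorem}\label{t:main}
Suppose that Problem~\ref{p:main} satisfies $(H_1)$--$(H_3)$. Then
the following hold as $n\to\infty$.
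\begin{enumerate}
\item\label{t:i} For every $R\ge0$,
\[
V_n^\Sigma\ge n\overline c+(\kappa-o(1))\lambda\ln n
\quad\text{and}\quad
V_n^\Pi\ge n\overline c+\tfrac12\lambda\ln n-O(1).
\]
\item\label{t:ii} If $R>0$, then
\[
V_n^\Sigma=n\overline c+(\kappa+o(1))\lambda\ln n
\quad\text{and}\quad
V_n^\Pi=n\overline c+(\tfrac12+o(1))\lambda\ln n .
\]
\item\label{t:iii} If $R>0$, $\nu=0$, and $\varphi>1$, then
$0\le V_n^\Sigma-n\overline c=O(1)$.
\item\label{t:iv} If $R=0$ and $(\varphi,\nu)\ne(1,0)$, then
$\liminf\,(V_n^\Sigma-n\overline c)/\ln n>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\kappa<\frac12$ if and only if $\varphi>0$. Hence, for
$R>0$, observing past states lowers the logarithmic term exactly when
$\E_q[\iota|b]$ is not constant on $B_0$.
\end{remark}

For a play $\omega_t=(a_t,b_t,s_t)$, set
$\Xi_t=\sum_{i\le t}X(\omega_i)$. By
Proposition~\ref{p:alg}(\ref{p:algi}), the expected total cost of any
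strategies is
\begin{equation}\label{e:loss}
n\overline c+\lambda\,\E\,\Xi_n .
\end{equation}

\section{Lower bounds}\label{s:lower}

Fix strategies in $\Sigma$ and set $\ell=\E\,\Xi_n$. In proving the
lower bounds, we may assume that $\ell\le\ln n$. Implicit constants
do not depend on $n$ or on the strategies, and $\|\cdot\|_k$ is the
$L^k$ norm under the law of the play. Set $\tau_t=n-t+1$, and let
$\cF_t$ be generated by $(m,\omega_1,\dots,\omega_t)$, so that $b_t$
is $\cF_{t-1}$-measurable. Let $D_t\ge0$ be the Kullback--Leibler
divergence of the law of $(a_t,s_t)$ given $\cF_{t-1}$ from the
measure $q_{b_t}$, and set $d_t=\E D_t$. We agree that $\E_q[F|b]=0$
for $b\notin B_0$.

\begin{lemma}\label{l:basic}
The following hold.
\begin{enumerate}
\item\label{l:bi} $0\le\sum_td_t\le\ell$.
\item\label{l:bii} $\E e^{-\Xi_n}\le1$ and $\E|\Xi_n|\le\ell+2$. If
$R=0$, then $\E|\Xi_t|\le\E\,\Xi_t+2$ for every $t$.
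\item\label{l:biii} For every $F\colon\Omega\to\R$, there exists
$F'\in\cS$ such that
\begin{align*}
\E[F(\omega_t)|\cF_{t-1}]&=\E_q[F|b_t]+O(\sqrt{D_t}),\\
\E[F(\omega_t)-F'(s_t)|\cF_{t-1}]&=\E_qF+O(\sqrt{D_t}).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:bi}: Since $H(m,a^n,s^n)=nH(p)$, the chain rule gives
$\sum_td_t=H(m)-\E\sum_t\iota(\omega_t)$, and $H(m)\le nR$.

\ref{l:bii}: Along every play,
\begin{equation}\label{e:change}
\prod_tp_{s_t}=e^{\Xi_n-nR}\prod_tq_{b_t}(a_t,s_t).
\end{equation}
For each $m$, the last product sums to at most $1$ over $(a^n,s^n)$.
Hence $\E e^{-\Xi_n}\le1$, and we use $|x|\le x+2e^{-x}$. If $R=0$,
the same argument applies to the first $t$ stages.

\ref{l:biii}: The first estimate is Pinsker's inequality if
$b_t\in B_0$. Otherwise, $(H_2)$ bounds $D_t$ below by a positive
constant. For the second, apply the first to $F-\E_qF-F'$, with $F'$
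given by Proposition~\ref{p:alg}(\ref{p:algii}).\qed
\end{proof}

Set $y=(y',y'')=(Y/\sigma,f_0/\|f_0\|)$, with $y''=0$ if $\nu=0$. Then
$\E_q[y|b]=0$, and $\E_q[yy^\top]$ is diagonal, with entries $1$ and
$\|y''\|^2\le1$. Write $y_t=y(\omega_t)$ and
$\bar y_t=y_t-\E[y_t|\cF_{t-1}]$. Since $s_t$ has law $p$,
Lemma~\ref{l:basic}(\ref{l:biii}) yields
\begin{equation}\label{e:cov}
\E[\bar y_t\bar y_t^\top]=\E_q[yy^\top]+O(\sqrt{d_t}).
\end{equation}
The next lemma shows that the agent gains nothing from the dependence
of the covariance of $y$ on $b$.

\begin{lemma}\label{l:test}
Let $\zeta_t\in\R^2$ be $\cF_{t-1}$-measurable, with
\[
\|\zeta_t\|_4=O(\tau_t^{-1/2})\quad\text{and}\quad
\sum_{t<n}\tau_t^{1/2}\|\zeta_{t+1}-\zeta_t\|_2^2=O(1).
\]
Then $2\ell\ge\sum_t\E[2\zeta_t\cdot y_t-|\zeta_t|^2]-O((\ln n)^{2/3})$.
\end{lemma}
\begin{proof}
There is a constant $C$ such that, for all $\zeta\in\R^2$ and $b\in B$,
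\[
\ln\sum_{a,s}q_b(a,s)e^{\zeta\cdot y}\le
\tfrac12\zeta^\top\E_q[yy^\top|b]\zeta+C|\zeta|^3 .
\]
For $b\in B_0$ this is Taylor's formula. For $b\notin B_0$, the left
side is negative near $0$ and grows at most linearly. The Gibbs
variational inequality now gives
\[
2D_t\ge2\,\E[\zeta_t\cdot y_t|\cF_{t-1}]
-\zeta_t^\top\E_q[yy^\top|b_t]\zeta_t-2C|\zeta_t|^3 .
\]
Apply Lemma~\ref{l:basic}(\ref{l:biii}) to the entries of $yy^\top$.
We obtain a matrix $F'$ with entries in $\cS$ such that
\[
\E\big[\zeta_t^\top\E_q[yy^\top|b_t]\zeta_t\big]\le
\E|\zeta_t|^2+\E[\zeta_t^\top F'(s_t)\zeta_t]+O(\sqrt{d_t}/\tau_t).
\]
We have $\sum_t\sqrt{d_t}/\tau_t=O(\sqrt{\ln n})$ and
$\sum_t\E|\zeta_t|^3=O(1)$.

To bound the terms in $F'$, cut time into windows of length $N$, and
replace $\zeta_t$ by its value at the start of its window. The states
are i.i.d., so the sum of $F'(s_t)$ over a window has $L^2$ norm
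$O(\sqrt N)$. By the Cauchy--Schwarz inequality, the modified terms
total $O(\sqrt N+\ln n/\sqrt N)$. The replacement error is
$O(N\sum_t\tau_t^{-1/2}\|\zeta_{t+1}-\zeta_t\|_2)=O(N)$, by the same
inequality. Take $N=\lceil(\ln n)^{2/3}\rceil$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}(\ref{t:i}) for observed states}

Set $\hat f=f/\sigma$,
$\Theta_t=\E[\sum_{i>t}\hat f(s_i)|\cF_t]$, and
$k_t=\hat f(s_t)+\Theta_t-\Theta_{t-1}$. The $k_t$ are martingale
differences, and $\sum_{i\ge t}\hat f(s_i)=\Theta_{t-1}+\sum_{i\ge t}k_i$.
Moreover $\E[y_t''\Theta_t]=0$, because $y_t''$ is a function of $s_t$
and the states are independent. Therefore
\begin{equation}\label{e:two}
\E\,\Theta_{t-1}^2+\sum_{i\ge t}\E k_i^2=\Gamma\tau_t,\qquad
\E[y_t''\Theta_{t-1}]=\nu-\E[\bar y_t''k_t].
\end{equation}
Fix $\eta\ge0$ and $\Lambda\ge\eta^2$, with $\eta=0$ if $\nu=0$. Set
$k_t^*=(\eta\bar y_t''-\bar y_t')/(1+\Lambda)$. Let
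$j_t=-k_t^*-\bar y_t'$ if $\tau_t>\ln^4n$, and $j_t=0$ otherwise.
Define
\[
\zeta_t=(\zeta_t',\zeta_t'')=
\Big(\sum_{i<t}\frac{j_i}{n-i},\ \frac{\eta\,\Theta_{t-1}}{\tau_t}\Big).
\]
Azuma's and Jensen's inequalities give $\|\zeta_t\|_4=O(\tau_t^{-1/2})$.
Also $\|\zeta_{t+1}-\zeta_t\|_2^2=O((1+\E k_t^2)/\tau_t^2)$, and
\eqref{e:two} gives $\sum_t\tau_t^{-3/2}\E k_t^2=O(1)$ on summing over
dyadic ranges of $\tau_t$. Hence Lemma~\ref{l:test} applies.

Since $\sum_ty_t'=\Xi_n/\sigma-\sum_t\hat f(s_t)$ and the $j_t$ are
martingale differences,
\[
\sum_t\E[2\zeta_t'y_t'-\zeta_t'^2]=\frac2\sigma\E[\Xi_n\zeta_n']
-\sum_{t<n}\frac{\E[2j_t(k_t+\bar y_t')+j_t^2]}{n-t}.
\]
By Azuma's inequality, $|\zeta_n'|\le1/\ln n$ outside an event of
probability $O(n^{-2})$. Since $|\Xi_n\zeta_n'|=O(n\ln n)$,
Lemma~\ref{l:basic}(\ref{l:bii}) gives $\E[\Xi_n\zeta_n']=O(1)$.
Replacing $n-t$ by $\tau_t$ also costs $O(1)$, because
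$\|k_t\|_2=O(\sqrt{\tau_t})$.

Next, \eqref{e:two}, $\Lambda\ge\eta^2$, and
$\sum_{t\le i}\tau_t^{-2}\ge\tau_i^{-1}-(n+1)^{-1}$ give
\[
\sum_t\E[2\zeta_t''y_t''-\zeta_t''^2]\ge
\sum_t\frac{2\eta\nu-\Lambda\Gamma
+\E[\Lambda k_t^2-2\eta\bar y_t''k_t]}{\tau_t}-\Lambda\Gamma .
\]
Adding the two estimates, we obtain
\[
2\ell\ge\sum_t\frac{2\eta\nu-\Lambda\Gamma+
\E[\Lambda k_t^2-2k_t(j_t+\eta\bar y_t'')-2j_t\bar y_t'-j_t^2]}{\tau_t}
-O((\ln n)^{2/3}).
\]
If $\tau_t\le\ln^4n$, the bracket is at least $-\bar y_t''^2$, so these
stages contribute at least $-O(\ln\ln n)$. For the other stages,
$j_t+\eta\bar y_t''=\Lambda k_t^*$, and the bracket equals
\[
\Lambda(k_t-k_t^*)^2+\bar y_t'^2-(1+\Lambda)k_t^{*2}.
\]
We drop the first square and use \eqref{e:cov}. This gives
\[
2\ell\ge\Big(1-\frac{1+\eta^2}{1+\Lambda}+2\eta\nu-\Lambda\Gamma\Big)\ln n
-O((\ln n)^{2/3}).
\]
If $\Gamma>\varphi$, take $\eta=\nu/\Gamma$ and $\Lambda=\eta^2$. If
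$0<\Gamma\le\varphi$, take $\eta=\nu/\varphi$ and
$\Lambda=1/\varphi-1\ge\eta^2$. In both cases the coefficient is
$2\kappa$, by \eqref{e:cases}. If $\Gamma=0$, take $\eta=0$ and
$\Lambda$ arbitrarily large. We conclude by \eqref{e:loss}.\qed

\subsection{Proof of Theorem~\ref{t:main}(\ref{t:i}) for hidden states}

Let the strategies be in $\Pi$. By
Proposition~\ref{p:alg}(\ref{p:algiv}), $X(a,b,\cdot)$ is not constant
for some $(a,b)\in A\times B_0$. Let $N$ count the stages at which this
pair is played. Lemma~\ref{l:basic}(\ref{l:biii}) writes $N-nq(a,b)$ as
a centered i.i.d.\ sum, plus a martingale with bounded increments, plus
$O(\sum_t\sqrt{D_t})$. Hence the event $E=\{N\ge nq(a,b)/2\}$ has
probability $1-O(\sqrt{(\ln n)/n})$.

Given $(m,a^n)$, the sequence $b^n$ is fixed, and
$\prod_tq_{b_t}(a_t,s_t)$ is a multiple of a product law on $S^n$. We
use the Kolmogorov--Rogozin inequality \cite{Rogozin} in the following
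form: a sum of independent variables, $N$ of which have a fixed
nondegenerate law, lies in any given unit interval with probability
$O(N^{-1/2})$. Together with \eqref{e:change}, it gives
$\Pr(E,\ \Xi_n\le x)=O(e^x/\sqrt n)$ for every $x\in\R$. Integrating in
$x$ shows that $(\frac12\ln n-\Xi_n)_+$ has bounded expectation on $E$.
Off $E$, its expectation is at most
$\frac12\Pr(E^c)\ln n+\E e^{-\Xi_n}=O(1)$. Thus
$\ell\ge\frac12\ln n-O(1)$.\qed

\subsection{Proof of Theorem~\ref{t:main}(\ref{t:iv})}

By \eqref{e:cases} and assertion \ref{t:i}, only the case $\nu=0$,
$\varphi>1$ remains. Set $U_t=\sum_{i\le t}\E[y_i'|\cF_{i-1}]$ and
\[
T_t=\sum_{i\le t}\big(\hat f(s_i)+\bar y_i'\big)=\Xi_t/\sigma-U_t .
\]
Since $\E\,\Xi_t=\sigma\E U_t$, Lemma~\ref{l:basic}(\ref{l:bii}) gives
$\|T_t\|_1\le2\|U_t\|_2+O(1)$. We also have $\|T_t\|_4=O(\sqrt t)$. For
$t\ge\ln^2n$, \eqref{e:cov} gives $\|T_t\|_2\ge(\varphi-1-o(1))\sqrt t$.
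H\"older's inequality $\|T_t\|_2^3\le\|T_t\|_1\|T_t\|_4^2$ then shows
that $\|U_t\|_2^2/t$ is bounded away from $0$ in this range. Finally,
Hardy's inequality and Lemma~\ref{l:basic} give
\[
\sum_t\|U_t\|_2^2/t^2\le4\sum_t\|U_t-U_{t-1}\|_2^2=O(\ell),
\]
and the left side is at least a positive multiple of $\ln n$.\qed

\section{Attainability of the lower bounds}\label{s:upper}

In this section $R>0$. We first choose the coefficients of a linear
control. We then show that the controlled states are nearly i.i.d.,
estimate the cost of the control, and turn it into a strategy.

\subsection{Choice of the control}

A \emph{design} is a pair $(h,\chi)$, with $h\in\cS$ and $\chi$
centered, such that $\xi=X-h$ satisfies
\begin{equation}\label{e:design}
\chi-\xi\perp\cS\qquad\text{and}\qquad
\delta:=2\scal\xi\chi-\|\xi\|^2>0 .
\end{equation}
Its \emph{price} is
$\frac12\big(\|h\|^2/\sigma^2+\|\chi-\E_q[\chi|b]\|^2/\delta\big)$.

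\begin{lemma}\label{l:design}
There are designs with price arbitrarily close to $\kappa$. If $\nu=0$
and $\varphi>1$, there is a design with price $0$.
\end{lemma}
\begin{proof}
If $\varphi=0$, the design $(0,X)$ has price $\frac12$. Suppose that
$\varphi>0$. For real $\varphi',\nu',\beta$, set
\[
f'=\frac{\varphi'}\varphi f_1+\frac{\nu'}\nu f_0,\qquad
h=f-f',\qquad \psi=\beta Y+\frac{\nu'}\nu f_0 ,
\]
where $\nu'=0$ and the terms in $f_0$ are omitted if $\nu=0$. Then
$\xi=Y+f'$ and $\psi-\xi\perp\cN$. By
Proposition~\ref{p:alg}(\ref{p:algiii}), some $\chi\in\psi+\cB$
satisfies $\chi-\xi\perp\cS$. We have $\chi-\E_q[\chi|b]=\psi$ and
$\scal\xi\chi=\beta\sigma^2+\scal{f'}\xi$. Hence
$\delta=\sigma^2(2\beta-1+\varphi'^2+\nu'^2)$, and twice the price is
\begin{equation}\label{e:price}
(\varphi-\varphi')^2+(\nu-\nu')^2+
\frac{\beta^2+\nu'^2}{2\beta-1+\varphi'^2+\nu'^2}.
\end{equation}
If $\Gamma\le\varphi$, take $\beta=\nu'=0$ and let
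$\varphi'\downarrow1$. If $\Gamma>\varphi$, set
$\alpha=\varphi/\Gamma$, $\eta=\nu/\Gamma$, and
$T=(1-\alpha^2)\Gamma>0$, and take
\[
\varphi'=\alpha(1+T),\qquad\nu'=\eta T,\qquad\beta=\eta^2T .
\]
Since $(\alpha^2+\eta^2)\Gamma=1$, we have $1+T=\Gamma(1+\eta^2)$. The
denominator in \eqref{e:price} is then $T(1+\eta^2)>0$, the fraction is
$\eta^2T$, and the two squares add up to $\alpha^2\eta^2\Gamma$. The
total is $\eta^2\Gamma=\nu^2/\Gamma$.\qed
\end{proof}

By Proposition~\ref{p:alg}(\ref{p:algiii}), fix $\gamma\in Y+\cB$ with
$\gamma\perp\cS$. Then $\scal{X-F}\gamma=\sigma^2$ for every $F\in\cS$.
We treat both structures at once.
\begin{itemize}
\item In $\Sigma$, fix any design, let $\kappa'$ be its price, and
write $\widehat F=\E_q[F|b]$.
\item In $\Pi$, use the design $(0,X)$, set $\kappa'=\frac12$, and
write $\widehat F=0$.
\end{itemize}
In both cases,
\begin{equation}\label{e:kp}
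2\kappa'=\|\chi-\widehat\chi\|^2/\delta
+\|\gamma-\widehat\gamma\|^2\|h\|^2/\sigma^4 .
\end{equation}
Set $W=1$ if $\kappa'=0$, and $W=\sqrt{\ln n}$ otherwise.

\begin{proposition}\label{p:upper}
There are strategies such that $\E\,\Xi_n\le\kappa'\ln n+O(W)$.
\end{proposition}

Together with \eqref{e:loss}, Lemma~\ref{l:design}, and
Sec.~\ref{s:lower}, this proves assertions \ref{t:ii} and \ref{t:iii}
of Theorem~\ref{t:main}. The rest of the section proves the
proposition.

\subsection{The controlled process}

Let $n$ be large, and let $K_0\le K\le W\sqrt n$, where $K_0$ is a
large constant. Implicit constants may depend on the design, but not on
$n$ or $K$. From now on,
\[
\tau_t=n-t+K,\qquad x=\kappa'\ln n+K .
\]
Let $h^\circ=\E_q[X|s]$ and $\xi^\circ=X-h^\circ$, so that
$\|\xi^\circ\|>0$, and let
$n_1=\lfloor n\delta/(\delta+\|\xi^\circ\|^2)\rfloor$. Set
\[
(h_t,\xi_t,\chi_t,\delta_t)=\begin{cases}
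(h^\circ,\xi^\circ,0,-\|\xi^\circ\|^2),&\text{if }t\le n_1;\\
(h,\xi,\chi,\delta),&\text{if }t>n_1.\end{cases}
\]
For every $t$, we have $\chi_t-\xi_t\perp\cS$ and
$\delta_t=2\scal{\xi_t}{\chi_t}-\|\xi_t\|^2$. Define $v_n=\delta K$ and
$v_{t-1}=v_t+\delta_t$. Then $v_t$ is of order $K+\min\{t,n-t\}$, and
$v_t=\delta\tau_t$ for $t\ge n_1$. With $\varepsilon(r)=r^{-1/2}\ln r$
and $\varepsilon_t=\varepsilon(v_t)$, we have
$\varepsilon(\tau_t)=O(\varepsilon_t)$ and
\begin{equation}\label{e:sums}
\sum_t\varepsilon_t^3=O(K^{-1/3}),\qquad
\sum_t\varepsilon_t^4=O(K^{-1/2}),\qquad
\sum_{i\ge t}\varepsilon_i=O(\tau_t^{2/3}).
\end{equation}

Given $w_0\in\R$ and a play $(\omega_t)$, set $u_0=x/(\sigma^2\tau_0)$
and
\[
u_t=u_{t-1}-\frac{h_t(s_t)}{\sigma^2\tau_t},\qquad
w_t=w_{t-1}-\xi_t(\omega_t)+\sigma^2u_{t-1},\qquad z_t=\frac{w_t}{v_t}.
\]
Note that $u_t$ depends only on $s^t$. By telescoping,
\begin{equation}\label{e:pin}
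\Xi_t=x+w_0-w_t-\sigma^2\tau_tu_t .
\end{equation}
Call time $t$ \emph{calm} if $|z_t|\le\varepsilon_t$ and
$|u_t|\le\varepsilon(\tau_t)$. If time $t-1$ satisfies these
inequalities with doubled right sides, set
\[
\theta_t=z_{t-1}\chi_t+u_{t-1}\gamma ,
\]
and set $\theta_t=0$ otherwise. Thus $\theta_t$ is centered and
$|\theta_t|=O(\varepsilon_t)\le\frac12$.

Let $G_v$ be the centered Gaussian density with variance $v$. Let $Q$
be the law under which $w_0$ has density $G_{v_0}$ and each $\omega_t$
has conditional law $(1+\theta_t)q$ given the past.

\begin{lemma}\label{l:reverse}
There is a law $P$ of $(w_0,\omega_1,\dots,\omega_n)$ under which the
states are i.i.d.\ with law $p$ and, with probability $1-O(K^{-2})$,
all times are calm and $dP/dQ\le2$.
\end{lemma}
\begin{proof}
We construct $P$ backwards in time. Draw $s^n$ i.i.d., and draw $w_n$
independently with density $G_{v_n}$. For $t=n,\dots,1$, draw
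$(a_t,b_t)$ with weights
\[
q(a,b|s_t)\,\big(1+\theta_t(a,b,s_t)\big)\,
\frac{G_{v_{t-1}}(w_{t-1})}{G_{v_t}(w_t)} .
\]
Here $w_{t-1}=w_t+\xi_t(a,b,s_t)-\sigma^2u_{t-1}$, and $\theta_t$ is
computed from this value. Let $\rho_t$ be the sum of the weights.

For $0\le j\le n$, let $Q_j$ be the law of
$(s^j,w_j,\omega_{j+1},\dots,\omega_n)$ under which $s^j$ is i.i.d.,
$w_j$ is independent with density $G_{v_j}$, and the process continues
as under $Q$. Thus $Q_0=Q$. For a given play, $w_j$ is a translate of
$w_n$. The Gaussian factors telescope, so that, on these variables,
\begin{equation}\label{e:ratio}
dQ_j/dP=\prod_{t>j}\rho_t .
\end{equation}

Suppose that time $t$ is calm. For every choice of $(a,b)$, time $t-1$
then satisfies the doubled inequalities. Write $z=z_t$, $u=u_{t-1}$,
and $v=v_t$. Taylor expansion gives
\begin{align*}
\frac{G_{v_{t-1}}(w_{t-1})}{G_v(w_t)}&=1-z(\xi_t-\sigma^2u)
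+\tfrac12(z^2-v^{-1})(\xi_t^2+\delta_t)+O(\varepsilon_t^3),\\
\theta_t&=z\chi_t+u\gamma+\xi_t\chi_t/v+O(\varepsilon_t^3).
\end{align*}
In the product, the first-order term $z(\chi_t-\xi_t)+u\gamma$ has mean
zero given $s$. Hence
\begin{align*}
\rho_t=1&+(z^2-v^{-1})\,
\E_q\big[\tfrac12(\xi_t^2+\delta_t)-\xi_t\chi_t\,\big|\,s_t\big]\\
&+zu\,\E_q[\sigma^2-\xi_t\gamma\,|\,s_t]+O(\varepsilon_t^3).
\end{align*}
Both functions of $s_t$ are centered, by the choice of $\delta_t$ and
$\gamma$. Let $J_t$ be the sum of the two second-order terms with $z_t$
replaced by $z_{t-1}$, and set $J_t=0$ if the doubled inequalities fail
at $t-1$. Then $\ln\rho_t=J_t+O(\varepsilon_t^3)$ whenever $t$ is calm.
For $t>j$, $J_t$ is $O(\varepsilon_t^2)$ and has conditional mean
$O(\varepsilon_t^3)$ under $Q_j$. By \eqref{e:sums} and the
Azuma--Hoeffding bound, $\exp(-2\sum_{t>j}J_t)$ has bounded expectation
under $Q_j$.

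Let $E$ be an event in the variables of $Q_j$ on which all times $t>j$
are calm. By \eqref{e:ratio} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:transfer}
P(E)=O\big(Q_j(E)^{1/2}\big).
\end{equation}
Under $Q_j$, $w_j$ is Gaussian, and $u_j-u_0$ is a sum of independent
centered terms of sizes $O(1/\tau_i)$. Also
$|u_0|=O(W/\sqrt n)\le\varepsilon(\tau_j)/2$. Hence $j$ fails to be calm
with $Q_j$-probability $O(e^{-c\ln^2v_j})$, for some $c>0$. Apply
\eqref{e:transfer} to the event that $j$ is the last time that is not
calm, and sum over $j$. The total is $O(K^{-2})$.

Finally, apply \eqref{e:transfer} with $j=0$ to the event that all
times are calm and $\prod_t\rho_t<\frac12$. On this event
$\sum_tJ_t<-\frac12$, which has $Q$-probability $O(e^{-c\sqrt K})$ by
Azuma's inequality.\qed
\end{proof}

The cost of the control is measured by
\[
L_t=\sum_{i\le t}\ln\frac{1+\theta_i(\omega_i)}{1+\widehat\theta_i(b_i)} .
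\]

\begin{lemma}\label{l:cost}
Under $Q$, the probability that all times are calm and
$L_n>\kappa'\ln n+K/2$ is $O(W^2/K^2)$.
\end{lemma}
\begin{proof}
Stop the process at the first time that is not calm. Write
$z=z_{t-1}$, $u=u_{t-1}$, and $v=v_{t-1}$. The increment of $L$ is
$O(\max|\theta_t-\widehat\theta_t|)$. Its conditional mean is the
divergence of $(1+\theta_t)q$ from $(1+\widehat\theta_t)q$, that is,
\begin{equation}\label{e:drift}
\tfrac12\big\|z(\chi_t-\widehat\chi_t)+u(\gamma-\widehat\gamma)\big\|^2
\,(1+O(\varepsilon_t)).
\end{equation}
Call a variable \emph{small} if it is at most $O(x^2/n)$ plus a
variable of $L^2$ norm $O(W)$. Note that $x^2/n$ is both $O(W^2)$ and
$o(K)$.

Up to time $n_1$ we have $\theta_t\perp\cS$, so the states are i.i.d.\
and $\|u_t-u_0\|_4=O(n^{-1/2})$. Moreover, $w_t$ is a martingale with
bounded increments. Hence $w_{n_1}^2/v_{n_1}$ and $\tau_{n_1}u_{n_1}^2$
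are small and have mean $O(W^2)$. In this phase $L$ has increments
$O(|u|)$ and drift $O(u^2)$, so $L_{n_1}$ is small too. If $\kappa'=0$,
then $h=0$ and $\chi=\widehat\chi$. In that case $u_t$ is constant
after $n_1$, and the same argument shows that $L_n$ is small.

Suppose that $\kappa'>0$ and $t>n_1$. The conditional means of
$w_{t-1}-w_t$ and $h(s_t)$ are $z\scal\xi\chi$ and $z\scal h\xi$. Up to
$O(\varepsilon_t^3)$, the following processes therefore have the
following drifts:
\[
\begin{array}{ll}
w_t^2/v_t:&\|\xi\|^2(v^{-1}-z^2),\\[3pt]
w_tu_t:&-\scal\xi\chi\,zu+\delta\sigma^{-2}\scal h\xi\,(v^{-1}-z^2),\\[3pt]
\tau_tu_t^2:&\big(\|h\|^2\sigma^{-4}\tau_t^{-1}-u^2\big)
-2\sigma^{-2}\scal h\xi\,zu .
\end{array}
\]
Their martingale increments are $O(|z|+|u|+1/\tau_t)$. The first and
third processes are nonnegative. Summing the first drift gives
$\sum_{t>n_1}\E z_{t-1}^2=O(\ln n)$. Summing the third, and using the
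Cauchy--Schwarz inequality, gives $\sum_{t>n_1}\E u_{t-1}^2=O(\ln n)$.

By \eqref{e:design}, $\|\xi\|^2$ and $\scal\xi\chi$ are positive, so
the three drifts form an invertible triangular system. By \eqref{e:kp}
and \eqref{e:drift}, there is thus a fixed linear combination $\Phi_t$
of the three processes such that $L_t+\Phi_t$ has drift
$\kappa'/\tau_t+O(\varepsilon_t^3)$. Its martingale part has variance
$O(\ln n)$. Since $|\Phi_t|=O(w_t^2/v_t+\tau_tu_t^2)$, the variable
$\Phi_{n_1}$ is small, and $\Phi_n=O(\ln^2K)$ when time $n$ is calm.

In both cases, when all times are calm, $L_n$ is at most
$\kappa'\ln n+K/4$ plus a variable of $L^2$ norm $O(W)$. Chebyshev's
inequality concludes the proof.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{p:upper}}

Let $\cG$ be the event that all times are calm, $dP/dQ\le2$, and
$L_n\le\kappa'\ln n+K/2$. Lemmas~\ref{l:reverse} and \ref{l:cost} give
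$P(\cG)=1-O(W^2/K^2)$. On $\cG$, \eqref{e:pin} yields
\begin{equation}\label{e:onG}
\Xi_t=x+O(\tau_t^{2/3}),\qquad\text{and so}\qquad
\Xi_n\le\kappa'\ln n+2K .
\end{equation}

We draw a random rule for the agent. First draw $w_0$ with density
$G_{v_0}$. Then, at each history that the agent can observe, draw $b_t$
with law $\pi_b(1+\widehat\theta_t(b))$, using fresh randomness. In
$\Sigma$, this law is determined by $w_0$ and the past play. In $\Pi$,
it is $\pi$. Assign independent copies of this rule to
$M_K=\lfloor M/K\rfloor$ messages.

Fix $s^n$. Let $\mu$ be the density of $P(\,\cdot\cap\cG\,|\,s^n)$ in
the variables $(w_0,a^n,b^n)$, and let $\overline\mu=P(\cG|s^n)$. Let
$\mu_t$ be the marginal of $\mu$ on $(w_0,a^{t-1},b^t)$, and set
\[
r_t=G_{v_0}(w_0)\prod_{i\le t}\pi_{b_i}\big(1+\widehat\theta_i(b_i)\big).
\]
We have
$\mu\le2G_{v_0}(w_0)\prod_iq(a_i,b_i|s_i)(1+\theta_i(\omega_i))$. By
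\eqref{e:sums}, the factors $1+\theta_i$ with $i\ge t$ multiply to
$\exp O(\tau_t^{2/3})$, and $L_n-L_{t-1}=O(\tau_t^{2/3})$. We sum over
continuations and use \eqref{e:onG}. On $\cG$, this gives
\[
\ln\frac{\mu_t}{r_t}\le tR-\Xi_t+L_n+O(\tau_t^{2/3})
\le nR-(n-t)R-\frac K2+O(\tau_t^{2/3}).
\]
Since $R>0$ and $K_0$ is large, $\sum_t\mu_t/r_t\le\epsilon M_K$ on
$\cG$, with $\epsilon=O(Ke^{-K/4})$.

For one copy of the rule, let $U$ be the sum of $\mu/r_n$ over the
plays generated by all $a^n\in A^n$. Then $\E U=\overline\mu$. To bound
$\E U^2$, group the pairs of action sequences by the first stage $t$ at
which they differ, and include identical pairs in $t=n$. Given their
common part $(w_0,a^{t-1},b^t)$, the two continuations are independent.
Hence
\[
\E U^2\le\sum_t\int\sum_{a^{t-1},b^t}\frac{\mu_t^2}{r_t}\,dw_0
\le\epsilon M_K\overline\mu .
\]
By the Cauchy--Schwarz inequality, the sum of the $M_K$ copies of $U$
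is positive with probability at least
$\overline\mu/(\overline\mu+\epsilon)\ge\overline\mu-\epsilon$. In that
case some $(m,a^n)$ generates a play in $\cG$.

Let the forecaster choose $(m,a^n)$ so as to minimize $\Xi_n$. Under
$P$ the states have their true law. Averaging over $s^n$, we obtain
\begin{equation}\label{e:tail}
\Pr(\Xi_n>\kappa'\ln n+2K)=O(W^2/K^2).
\end{equation}
Carry out this construction on disjoint sets of messages for every
power $K$ of $2$ in $[K_0W,W\sqrt n]$. This is possible because
$\sum_KM_K\le M$, and \eqref{e:tail} then holds for all these $K$.
Since $\Xi_n=O(n)$ always,
\[
\E\,\Xi_n\le\kappa'\ln n+O(W)+\sum_KO(W^2/K)+O(1)=\kappa'\ln n+O(W).
\]
Some realization of the random rules satisfies the same bound.\qed

\section{Examples}\label{s:ex}

\subsection{Hamming distortion with feedforward}

\begin{corollary}
Let $|A|=1$, $B=S$, $d=|S|\ge2$, and $c_b^s=1_{\{b\ne s\}}$. Let
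$0<D<(d-1)\min_sp_s$, and let $R$ be the rate-distortion function at
$D$. Set
\[
\frac1\lambda=\ln\frac{(d-1)(1-D)}D,\qquad
\varphi=\lambda\sqrt{\frac{\operatorname{Var}_p(\ln p_s)}{D(1-D)}} .
\]
Then the least distortion of a code with feedforward, of length $n$ and
rate $R$, is
\[
D+\Big(\tfrac12(1-\varphi)_+^2+o(1)\Big)\frac{\lambda\ln n}n .
\]
It is $D+O(1/n)$ if $\varphi>1$, which holds for every nonuniform $p$
and all small enough $D$.
\end{corollary}
\begin{proof}
Let $q_b(s)=1-D$ if $s=b$, and $q_b(s)=D/(d-1)$ otherwise. This matrix
is invertible, and $p=\sum_b\pi_bq_b$ for a law $\pi$ with full
support. Thus $(H_1)$--$(H_3)$ hold with $\iota=\ln(q_b(s)/p_s)$, and
$\cN=\{0\}$. The law of $\ln q_b(s)$ given $b$ does not depend on $b$.
Hence $f=\ln p_s+H(p)$ and $\sigma^2=D(1-D)/\lambda^2$, which tends to
$0$ with $D$. Apply Theorem~\ref{t:main}.\qed
\end{proof}

For instance, a Bernoulli source with parameter $0.2$ has
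$\kappa\simeq0.013$ at $D=0.1$, against $\frac12$ without feedforward.
Its redundancy is $O(1/n)$ for each $0<D\le0.02$.

\subsection{Online matching pennies with a biased coin}

Let $A=B=S=\{0,1\}$, with cost $0$ if $a=b=s$ and $1$ otherwise, as in
\cite{GHN,BL}. Suppose that some $D$ with
$0<D<\frac32\min\{p_0,p_1\}$ satisfies
\[
H(p)-R=-D\ln(D/3)-(1-D)\ln(1-D).
\]
Let $q_b$ put mass $1-D$ on $(a,s)=(b,b)$ and $D/3$ on each other pair.
The preceding proof applies, and gives $\overline c=D$, $\nu=0$, and
\[
\frac1\lambda=\ln\frac{3(1-D)}D,\qquad
\varphi=\lambda\,\Big|\ln\frac{p_0}{p_1}\Big|\sqrt{\frac{p_0p_1}{D(1-D)}} .
\]
For $R>0$, observing past states therefore lowers the logarithmic term
exactly when the coin is biased. If $\varphi>1$, the total loss with
observed states is bounded when $R>0$, and is at least of order $\ln n$
when $R=0$.

\section{Conclusions}

For nondegenerate instances with $R>0$, the static solution and its
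multiplier determine the logarithmic term of the finite-horizon value.
Observing past states leaves the limit value unchanged, but multiplies
this term by $2\kappa\in[0,1]$ and can make the total loss bounded.

We have not determined whether the loss is bounded at
$(\varphi,\nu)=(1,0)$, nor the exact coefficient for $R=0$. In the
latter case the bound on $\mu_t/r_t$ has no margin $(n-t)R$, so the
information balance has to be controlled at every stage.

\end{document}
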